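# A ONE-EXCHANGE PROOF OF A CORRECTED ERROR BOUND FOR THE COMPLETE MULTILEVEL BOTTLENECK ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carraresi and Gallo (1980) state that every stable solution of a complete *Multilevel Bottleneck Assignment* problem (MBA) is within Δ of the optimum, where Δ is the largest range of the weights in one level. They also state that, for bounded weights, the relative error vanishes as the number of levels grows. As printed, both statements are false: two tied longest paths can defeat them.

A corrected theorem is proved by a single exchange between two paths. The bound Δ holds whenever no exchange of tails between a longest and a shortest path makes both shorter than the longest. This includes every stable solution with a unique longest path, and every solution for which the original argument is valid. The relative error of these solutions vanishes if the weights are nonnegative and bounded and the optimal value tends to infinity.

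## TABLE OF CONTENTS

1. Introduction
2. The complete multilevel model
3. Exchange stable solutions for MBA
4. Stable solutions with ties
5. Consequences for the algorithms

References

## 1. INTRODUCTION

A transit company which has fixed its daily shifts must still share them fairly among its drivers. Carraresi and Gallo (1980) model this task by giving each shift a weight and minimizing the heaviest total load. They call a roster *stable* if it cannot be improved by cutting it between two days and joining the pieces differently. Their Theorem 1 concerns the complete case, where any shift may follow any shift of the previous day. It bounds the error of a stable roster by the largest difference Δ between two weights of the same day.

That theorem cannot be proved exactly as printed. Section 2 gives a counterexample with six drivers and five days. We therefore prove a corrected statement, with the same conclusions and two changes in the hypotheses. A tie between longest rosters must not block an improving exchange, and for the limit the optimal value must tend to infinity. Examples show that neither condition can be omitted.

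The original proof invokes the sorting rule for bottleneck assignment and passes to a solution which is sorted at all cuts. It then establishes an alternative at each cut and follows that alternative until it switches. The passage to a sorted solution is the invalid step. The proof in Section 3 needs no sorting, no auxiliary solution and no alternative. It makes one exchange, on the first day on which the busiest driver is ahead of the least busy one.

Comparing these two drivers at a first crossing, and bounding the optimum by the mean load, are ideas of Carraresi and Gallo. The exchange of tails is the 2-opt* move of Potvin and Rousseau (1995). Breaking ties by the number of heaviest loads is customary in local search (Schuurman and Vredeveld, 2007). For the greedy construction, studied by Hsu (1984), the bound Δ follows from a known short induction (see Arslan, 2026), recalled in Section 5. That induction concerns the greedy solution and does not apply to arbitrary local optima.

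All references to Carraresi and Gallo are to their 1980 report. We have not compared it with the journal version of 1984.

## 2. THE COMPLETE MULTILEVEL MODEL

There are $m\ge2$ levels (days), each with $n$ nodes (shifts). Node $j$ of level $k$ has a real weight $w_{kj}$, and

$$\Delta=\max_k\,\max_{i,j}\,(w_{ki}-w_{kj}).$$

A *path* consists of one node from each level. Only the complete problem is considered, so every such choice is allowed. The *length* $\ell(P)$ of a path is the sum of its weights.

A *solution* $X$ is a partition of the nodes into $n$ paths. Its *value* $z(X)$ is the length of a longest path, and $z^*$ is the least possible value. All solutions have the same mean path length, so in every solution

$$\text{shortest length}\ \le\ \text{mean length}\ \le\ z^*. \tag{2.1}$$

For $1\le k\le m-1$, *cut* $k$ divides each path into a *head*, formed by its first $k$ nodes, and a *tail*. A *rematching* joins the heads at one cut to the tails at that cut in any one-to-one way.

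**DEFINITION** (Carraresi and Gallo): A solution is *stable* if no rematching lowers its value.

Their theorem asserts that, if the weights are at most $W$, the value $\tilde z$ of any stable solution satisfies

$$\tilde z-z^*\le\Delta,\qquad \lim_{m\to\infty}\frac{\tilde z-z^*}{z^*}=0. \tag{2.2}$$

**PROPOSITION 1.** Let $n\ge3$ and $h=\lceil m/2\rceil$. There is an instance with weights in $\{1,2\}$ and $\Delta=1$ which has $z^*=m+\lceil 2h/n\rceil$ and a stable solution of value $\tilde z=m+h$.

*Proof:* Take $n$ disjoint paths. Give weight 2 to the first $h$ nodes of one path $A$ and to the last $h$ nodes of another path $B$, and call these nodes heavy. Give weight 1 to all other nodes. This solution has value $m+h$, and $\Delta=1$.

At a cut $k\ge h$, the head of $A$ contains $h$ heavy nodes. At a cut $k\le h-1$ we have $k\le m-h$, so the tail of $B$ contains $h$ heavy nodes. Hence every rematching leaves a path of length at least $m+h$, and the solution is stable.

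In any solution some path has at least $\lceil 2h/n\rceil$ heavy nodes. To attain this number, list the $2h$ heavy nodes by level and deal them cyclically to the $n$ paths. Two heavy nodes of the same level are consecutive in the list, so they go to different paths. Complete the paths with the remaining nodes. //

Table 1 shows the case $m=5$, $n=6$, where $\tilde z-z^*=8-6=2\Delta$. For $n=3$ and $m\to\infty$, the relative error tends to $1/8$. Thus both parts of (2.2) fail, even for positive weights.

| Path | Day 1 | Day 2 | Day 3 | Day 4 | Day 5 | Length |
|---|---|---|---|---|---|---|
| $A$ | 2 | 2 | 2 | 1 | 1 | 8 |
| $B$ | 1 | 1 | 2 | 2 | 2 | 8 |
| each of the other four | 1 | 1 | 1 | 1 | 1 | 5 |

TABLE 1

In this example either long path can be shortened, but no single cut serves for both. The definition of stability gives no credit for shortening only one of them.

## 3. EXCHANGE STABLE SOLUTIONS FOR MBA

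An *exchange* is a rematching in which two paths trade tails and the other paths are left alone.

**DEFINITION:** A solution $X$ is *exchange stable* if it has a longest path $P$ and a shortest path $Q$ such that no exchange between them makes both shorter than $z(X)$.

This condition involves only one pair of paths. The next proposition relates it to the original setting and is not used in the proof of the theorem.

**PROPOSITION 2.** Each of the following conditions implies that $X$ is exchange stable:

a) $X$ is stable and has a unique longest path;

b) $X$ is stable, and no rematching of the same value has fewer longest paths;

c) at every cut, no path has both a strictly heavier head and a strictly heavier tail than another path.

*Proof:* Suppose that an exchange makes a longest path $P$ and a shortest path $Q$ both shorter than $z(X)$. It lowers either the value or the number of longest paths, which contradicts (b). If $P$ is the only longest path, it lowers the value, which contradicts (a). Finally, both new paths can be shorter than $P$ only if the head and the tail of $Q$ are strictly lighter than those of $P$, which contradicts (c). //

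Condition (c) is condition (3.3) of Carraresi and Gallo, imposed at all cuts. Their argument is carried out under this condition, so the theorem below covers every solution to which that argument applies.

**THEOREM 1:** In a complete MBA, the value $\tilde z$ of any exchange stable solution satisfies

$$\tilde z-z^*\le\Delta .$$

Consequently $(\tilde z-z^*)/z^*\to0$ along any sequence of instances with weights in a fixed interval $[0,W]$ and $z^*\to\infty$. In particular this holds as $m\to\infty$ if the weights lie in a fixed interval $[w_0,W]$ with $w_0>0$.

*Proof:* Take $P$ and $Q$ as in the definition. Let $d_k$ be the total weight of the first $k$ nodes of $P$ minus that of the first $k$ nodes of $Q$. Then $d_0=0$, $d_m=\ell(P)-\ell(Q)$ and $d_k-d_{k-1}\le\Delta$.

Suppose that $d_m>\Delta$, and let $k$ be the first index with $d_k>0$. Then

$$0<d_k\le\Delta<d_m ,$$

so $k<m$. The exchange at cut $k$ produces paths of lengths $\ell(P)-d_k$ and $\ell(Q)+d_k$. Both are shorter than $P$, a contradiction. Hence, by (2.1),

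$$\tilde z=\ell(P)\le\ell(Q)+\Delta\le z^*+\Delta .$$

For weights in $[0,W]$ the relative error is therefore at most $W/z^*$. If the weights are at least $w_0$, then $z^*\ge mw_0$. //

*Remark 1* - Carraresi and Gallo assume that a stable solution can always be turned into one of the same value satisfying (c). By Proposition 2 and Theorem 1, the instance of table 1 has no such solution of value 8.

*Remark 2* - The proof shows that every path has length at least $\tilde z-\Delta$, and one path has length $\tilde z$. Using the mean length in (2.1) therefore gives the sharper bound

$$\tilde z-z^*\le(1-1/n)\,\Delta .$$

The list scheduling example of Graham (1966) shows that this is best possible for every $n\ge2$. Take $n(n-1)$ levels, each with one node of weight 1, followed by one level with one node of weight $n$. All other weights are zero, so $\Delta=n$. Then $z^*=n$: give the large node to one path and $n$ unit nodes to each of the others.

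Now deal the unit nodes cyclically instead, serving a path $P$ last in each round, and give the large node to $P$. Then $P$ is the unique longest path and $\tilde z=2n-1$. At every cut $P$ has a lightest head, so no rematching shortens the path containing its tail. The solution is thus stable, and its error is $n-1$.

*Remark 3* - Append levels of zero weights to the last example. The solution remains stable with a unique longest path, and its relative error remains $1-1/n$ for arbitrarily large $m$. So the hypothesis $z^*\to\infty$ cannot be omitted, even in the absence of ties. The original proof uses the upper bound $mW$ in the denominator, where a lower bound on $z^*$ is required.

## 4. STABLE SOLUTIONS WITH TIES

We now determine, to within Δ, the worst error allowed by the uncorrected definition. We use the following well-known fact (see, for instance, Arslan, 2026, Theorem 8(a)).

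**(4.1)** Suppose that any two heads differ in weight by at most $R$, and so do any two tails. Join the heads in decreasing order of weight to the tails in increasing order. Then any two of the resulting lengths differ by at most $R$.

Indeed, the difference of two lengths is the sum of a number in $[0,R]$ and a number in $[-R,0]$.

**PROPOSITION 3.** In a complete MBA, every stable solution satisfies $\tilde z-z^*\le\lceil m/2\rceil\Delta$. For $n\ge m+1$, the error $(\lceil m/2\rceil-1)\Delta$ occurs with $\Delta=1$.

*Proof:* At cut $\lfloor m/2\rfloor$, the hypothesis of (4.1) holds with $R=\lceil m/2\rceil\Delta$. By (4.1) and (2.1), some rematching has value at most $z^*+R$. By stability, $\tilde z$ does not exceed this value. The second statement is Proposition 1, since $n\ge m+1\ge 2h$. //

## 5. CONSEQUENCES FOR THE ALGORITHMS

The proof of Theorem 1 gives a procedure which can be started from any solution of a complete MBA.

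```
Procedure EXCHANGE
while a longest path P and a shortest path Q differ by more than Δ do
  begin
  k := first index with d_k > 0;
  exchange the tails of P and Q at cut k
  end.
```

No step increases the value, and each step lowers the sum of the squared lengths by $2d_k(d_m-d_k)>0$. Since there are finitely many solutions, the procedure stops. By (2.1), its final value is at most $z^*+\Delta$. No polynomial bound on the number of steps is claimed.

The algorithm SSMBA of Carraresi and Gallo also keeps its guarantee on complete problems, provided that its first phase adds each level in the opposite order described in (4.1). The initialization in their Section 5 does this. By induction on the levels, (4.1) shows that the lengths after the first phase differ by at most Δ. The value is then at most $z^*+\Delta$ by (2.1), and the second phase never increases it.
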